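# Falsifying Demonstrators from Failures to Learn Control Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to turn a failed attempt to learn a control Lyapunov-like function into an attack on the demonstrator that supplied the data. The setting is the learning loop of Ravanbakhsh and Sankaranarayanan for a reach-while-stay property in the unit ball of $\mathbb R^n$. Demonstrated speeds are at most one, the candidates are all polynomials of degree at most $D$, and the verifier is exact. The demonstrator may be discontinuous. From the learner's dual multipliers we build, with no further queries, an explicit vector field that at each point averages velocities demonstrated within distance $\varepsilon\le1/2$. Suppose $D\ge C(n+\log(1/\varepsilon))/\varepsilon$ and the learner worked to sufficient precision. Then, with probability at least $1/2$, a randomly started trajectory of this field either passes from the initial set to the unsafe set or avoids the target for time $e^{c\varepsilon D}$, in both cases up to distance $\varepsilon$. For $n\ge2$ and small $\varepsilon$, the threshold and the exponent are optimal in the worst case, up to the absolute constants $C$ and $c$. In the same range, the worst-case degree needed to learn from a demonstrator that withstands these perturbations and finishes within time $H\ge20$ is $\Theta((n+\log(H/\varepsilon))/\varepsilon)$.

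## 1 Introduction

We propose a fourth component for the framework of Ravanbakhsh and Sankaranarayanan [1], which learns control Lyapunov-like functions from counterexamples and demonstrations. In that framework a *learner* proposes a candidate, a *verifier* finds a state where the candidate is wrong, and a black-box *demonstrator* supplies a control input for that state. The demonstrator, typically a model predictive controller, is not trusted. A successful run needs no trust, because its output has been verified.

A failed run is harder to interpret. It proves that no candidate is robustly compatible with the demonstrations, and leaves the user to guess whether the candidates were too few or the demonstrator was at fault. The completeness lemma of [1, Sect. 6.1] does not decide this, since it assumes a smooth demonstrator and gives no degree bound.

In this article we ask what a failure proves about the demonstrator. We show that, at high enough degree and precision, the data of a failed run contain an attack on it. A *falsifier* reads the attack off the dual multipliers of the learner's constraints. The attack misreports the state by at most $\varepsilon$ and adds a disturbance of at most $L\varepsilon$, where $L$ is the Lipschitz constant of the plant. No regularity of the demonstrator is used.

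For reach-while-stay properties, normalized as in the abstract, we prove the following.

1. A failure at degree $D\ge600n/\varepsilon$, with small enough residual, yields an explicit attack. It either violates safety, up to distance $\varepsilon$, or lasts for a time of order $\varepsilon e^{\varepsilon D/600}$, once this quantity exceeds an absolute constant (Theorem 1).
2. At degree $O((n+\log(H/\varepsilon))/\varepsilon)$, the loop therefore either returns a verified function or, with probability at least $1/2$, exhibits a perturbed behavior that is unsafe or lasts longer than $H$ (Theorem 2). At degree $O(n\log(1/\varepsilon)/\varepsilon)$, a further disturbance of size $\varepsilon$ makes the long behavior periodic (Corollary 2).
3. For $n\ge2$, small $\varepsilon$ and $H\ge20$, both degree bounds are optimal up to absolute constants, even for polynomial closed loops (Theorem 3).

Thus the degree must grow with the time that the demonstrator takes, but only logarithmically.

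### 1.1 Illustrative Example: Left or Right?

Consider the planar system $\dot x=u$ and a demonstrator that steps aside before heading to the target. It moves right from $(a,\frac12)$ and left from $(-a,\frac12)$, for every small $a>0$. Every noise-free simulation may succeed.

Suppose both demonstrations have been recorded for a tiny $a$. They require $\partial_1V(a,\frac12)<0$ and $-\partial_1V(-a,\frac12)<0$. With weights $\frac12,\frac12$, the left-hand sides almost cancel. Place a Gaussian of width $\sigma$ at each state, and average the two velocities using these weights and Gaussians. The result is
$$\dot y_1=\tanh(ay_1/\sigma^2),\qquad \dot y_2=0 .$$
An attacker who alternates between the two false readings can therefore stall the system for a time of order $\sigma^2/a$.

Here the conflict is visible locally. In general, the demonstrations may be far apart and conflict only because polynomials are rigid. We show that the same formula still works.

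## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\mathcal B_t$ for the closed ball of radius $t$ about the origin. The space $\mathcal P_D$ of real polynomials of degree at most $D$ has dimension $r=\binom{n+D}{n}$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 The Learning Loop

The plant is $\dot x=f(x,u)$ with $u\in U$, and the state space is $X=\mathcal B_1$. We put $\|V\|=\max_X|V|$. We are given compact initial, target and safe sets $I,T\subseteq S\subseteq X$. Let
$$K=S\setminus\operatorname{int}T,\qquad Y=X\setminus\operatorname{int}S .$$
Following [1, Sect. 6.3], a *certificate* for reach-while-stay is a smooth function $V$ such that
$$V<0\ \text{on } I,\qquad V>0\ \text{on } Y,\qquad (\forall x\in K)(\exists u\in U)\ \nabla V(x)\cdot f(x,u)<0. \tag{1}$$

The demonstrator is an arbitrary map $\mathcal D:K\to U$. We write $F(x)=f(x,\mathcal D(x))$ and assume $|F|\le1$. On a bounded domain with bounded velocities, these normalizations are a choice of units. A certificate is *compatible* with $\mathcal D$ if $u=\mathcal D(x)$ works in (1).

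Fix a basis $g=(g_1,\dots,g_r)$ of $\mathcal P_D$. The candidates are $V_{\mathbf c}=\mathbf c\cdot g$ with $\mathbf c\in[-\Delta,\Delta]^r$. We assume an exact verifier, which either accepts a candidate or returns a state violating (1). Each counterexample produces constraints of the forms
$$\nabla V(x)\cdot F(x)<0\ \ (x\in K),\qquad V(a)<0\ \ (a\in I),\qquad -V(b)<0\ \ (b\in Y). \tag{2}$$

We use the following result of [1, Sect. 4.1]. If the learner proposes centers of maximum volume ellipsoids, the loop stops within $O(r\log(\Delta/\delta))$ iterations. It either returns a certificate or *fails*, meaning that no ball of radius $\delta$ in the box satisfies the collected constraints.

### 2.2 Problem Statement

**Definition 1 (Trace).** An *$(\varepsilon,\eta)$-trace* of $F$ is an absolutely continuous curve $y:[0,t_1]\to\mathbb R^n$, with duration $t_1\ge0$, such that for almost every $t$
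$$\dot y(t)\in\operatorname{conv}\{F(x):x\in K,\ |x-y(t)|\le\varepsilon\}+\mathcal B_\eta .$$
It *escapes* if it starts within $\varepsilon$ of $I$ and ends within $\varepsilon$ of $Y$. The field $F$ is *$(\varepsilon,\eta)$-robust with horizon $H$* if no such trace escapes or has duration greater than $H$.

This is the usual way to perturb a discontinuous system [5, 6]. A trace of positive duration stays within $\varepsilon$ of $K$, so it never gets deeper than $\varepsilon$ into the target.

**Remark 1.** Suppose the true state is $y$ and the demonstrator is shown a state $x$ with $|x-y|\le\varepsilon$. If $f$ is $L$-Lipschitz in the state, the resulting velocity differs from $F(x)$ by at most $L\varepsilon$. Convex combinations correspond to fast alternation between readings. So an $(\varepsilon,0)$-trace is a behavior under sensor error $\varepsilon$ and additive disturbance at most $L\varepsilon$. For the plant $\dot x=u$, no disturbance is involved.

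**Problem 1.** Given only the constraints collected in a failed run, construct a trace that escapes or has a long duration.

## 3 From Failure to Refutation

**Definition 2 (Refutation).** Take finitely many states $x_i\in K$, $a_j\in I$, $b_k\in Y$, with positive weights $\lambda_i,\alpha_j,\beta_k$ of total sum one. Put $v_i=F(x_i)$ and
$$\Lambda(V)=\sum_i\lambda_i\nabla V(x_i)\cdot v_i+\sum_j\alpha_jV(a_j)-\sum_k\beta_kV(b_k).$$
These data form a *refutation of degree $D$ and residual $\zeta$* if $|\Lambda(V)|\le\zeta\|V\|$ for all $V\in\mathcal P_D$.

Each constraint in (2) has the form $\mathbf m\cdot\mathbf c<0$. Let $\Gamma_1$ be the maximum over $X$ of $|g|$ and of the operator norm of its Jacobian, so that $|\mathbf m|\le\Gamma_1$. Let $\Gamma_2=\max\{|\mathbf c|:\|V_{\mathbf c}\|\le1\}$. The number $\Gamma=\Gamma_1\Gamma_2\ge1$ depends only on the basis.

**Lemma 1.** *If the loop fails and $\delta<\Delta/2$, then at most $r+1$ of its constraints support a refutation of degree $D$ and residual $2\Gamma\delta/\Delta$.*

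*Proof.* Let $\mathbf m^*$ be the point of least norm in the convex hull of the collected vectors $\mathbf m$. Then $\mathbf m\cdot\mathbf m^*\ge|\mathbf m^*|^2$ for each of them.

Suppose $|\mathbf m^*|>2\Gamma_1\delta/\Delta$. The ball of radius $\delta$ about $-\frac\Delta2\mathbf m^*/|\mathbf m^*|$ lies in the box. Each of its points satisfies $\mathbf m\cdot\mathbf c\le-\frac\Delta2|\mathbf m^*|+\Gamma_1\delta<0$, which contradicts failure.

Hence $|\mathbf m^*\cdot\mathbf c|\le(2\Gamma\delta/\Delta)\|V_{\mathbf c}\|$ for all $\mathbf c$. By Carathéodory's theorem, $\mathbf m^*$ is a convex combination of at most $r+1$ collected vectors. ∎

The refutation is found by a convex quadratic program.

## 4 Falsifier

The falsifier spreads each weight of a refutation over a ball of radius $\varepsilon$. We need a kernel for which every smoothed bounded function is exponentially close to a polynomial.

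### 4.1 The Kernel

Let $0<\varepsilon\le1$ and $D\ge600n/\varepsilon$. Put
$$A=\varepsilon D/600\ge n,\qquad \sigma=\varepsilon/(12\sqrt A).$$
Let $\gamma$ be the centered Gaussian density with covariance $\sigma^2\mathrm{Id}$. Choose a smooth radial $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $|z|\le\varepsilon/2$, vanishes for $|z|\ge\varepsilon$, and satisfies $|\nabla\chi|\le3/\varepsilon$. Our kernel is $\varphi=\chi\gamma$.

**Lemma 2.** *We have $4/5\le\int\varphi\le1$. For every measurable $Q:\mathbb R^n\to[-1,1]$, there is $V\in\mathcal P_D$ with $\|V\|\le2$ and*
$$|Q*\varphi-V|+|\nabla(Q*\varphi-V)|\le50e^{-A}/\varepsilon\quad\text{on }X .$$

*Proof.* Let $Z$ be a standard Gaussian vector. Since $1+s\le8e^{s/8}$ and $\mathbb Ee^{|Z|^2/4}=2^{n/2}$,
$$p:=\mathbb E\big[(1+|Z|^2)\mathbf 1_{|Z|>6\sqrt A}\big]\le8\cdot2^{n/2}e^{-36A/8}\le8e^{-4A}<\tfrac15 .$$
As $6\sqrt A\,\sigma=\varepsilon/2$, we obtain
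$$\|\gamma-\varphi\|_1\le p,\qquad\|\nabla(\gamma-\varphi)\|_1\le3p/\varepsilon+p/\sigma .$$
This proves the first claim.

Let $\psi=\sqrt\gamma$. With the unitary Fourier transform, $|\hat\psi|^2$ is the density of $Z/(2\sigma)$. Obtain $\psi_0$ from $\psi$ by deleting the frequencies outside the ball of radius $\Omega=3\sqrt A/\sigma=0.06D$. The function $\psi_0$ is real. Plancherel's theorem gives
$$\|\psi_0\|_2\le1,\quad\|\psi-\psi_0\|_2\le\sqrt p,\quad\|\nabla(\psi-\psi_0)\|_2\le\frac{\sqrt p}{2\sigma},\quad\|\nabla\psi\|_2=\frac{\sqrt n}{2\sigma}.$$
By the Cauchy–Schwarz inequality, $\|\gamma-\psi_0^2\|_1\le2\sqrt p$ and $\|\nabla(\gamma-\psi_0^2)\|_1\le(\sqrt n+1)\sqrt p/\sigma$. Adding the four $L^1$ bounds yields
$$\|\varphi-\psi_0^2\|_1+\|\nabla(\varphi-\psi_0^2)\|_1\le42A\sqrt p/\varepsilon\le45e^{-A}/\varepsilon. \tag{3}$$

Bernstein's inequality [16] states that $\|\partial_v k\|_1\le\omega\|k\|_1$ for unit vectors $v$, whenever $k\in L^1$ has spectrum in $\mathcal B_\omega$. The spectrum of $\psi_0^2$ lies in $\mathcal B_{2\Omega}$. So every derivative of order $j$ of $Q*\psi_0^2$, in unit directions, is bounded by $(2\Omega)^j$.

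Let $V$ be the Taylor polynomial of $Q*\psi_0^2$ of degree $D$ at the origin. On $X$, the errors in the value and in the gradient are each at most
$$(2\Omega)^{D+1}/D!\le0.12D\,(0.12e)^D\le e^{-A}.$$
Thus $\|V\|\le2$, and (3) completes the proof. ∎

### 4.2 The Attack

Given a refutation, define
$$\rho(y)=\sum_i\lambda_i\varphi(y-x_i),\qquad J(y)=\sum_i\lambda_i\varphi(y-x_i)\,v_i .$$
The attack is the smooth differential equation
$$\dot y=J(y)/\rho(y)\qquad\text{on }\{\rho>0\}. \tag{4}$$
Its right-hand side is a convex combination of velocities demonstrated within $\varepsilon$ of $y$. Its solutions are therefore $(\varepsilon,0)$-traces. An initial point with $\rho=0$ counts as a trace of duration zero.

Put $\alpha=\sum_j\alpha_j$ and
$$\theta=50e^{-\varepsilon D/600}/\varepsilon+2\zeta .$$
The falsifier performs three steps.

1. **Select.** If $\alpha\ge4\theta$, choose a state $a_j$ with probability proportional to $\alpha_j$. Otherwise, choose a state $x_i$ with probability proportional to $\lambda_i$.
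2. **Perturb.** Add a random vector with density proportional to $\varphi$.
3. **Simulate.** Follow (4) from the resulting point.

**Theorem 1.** *Let $0<\varepsilon\le1$. Consider a refutation of degree $D\ge600n/\varepsilon$ for which $\theta\le1/30$.*

1. *If $\alpha\ge4\theta$, the falsifier produces an escaping trace with probability at least $2/3$.*
2. *If $\alpha<4\theta$, then for every $H>0$ it produces a trace of duration greater than $H$ with probability at least $1-20\theta H$.*

*Proof.* Let $m=\int\varphi$, and put
$$s^+=\sum_j\alpha_j\varphi(\cdot-a_j),\qquad s^-=\sum_k\beta_k\varphi(\cdot-b_k).$$
Since $\varphi$ is even, every bounded measurable $Q$ satisfies
$$\Lambda(Q*\varphi)=\int Q\,(s^+-s^--\operatorname{div}J).$$
If $|Q|\le1$, then Lemma 2 and Definition 2 bound the absolute value of the left side by $\theta$. Taking $Q$ to be the sign of the bracket gives
$$\|\operatorname{div}J-s^++s^-\|_1\le\theta. \tag{5}$$

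The field $J$ is smooth and vanishes outside $\mathcal B_2$, so it has a complete flow $\Psi_\tau$ that preserves $\mathcal B_2$. Points where $\rho=0$ are fixed, so the set $\{\rho>0\}$ is invariant too. On that set, the change of time $dt=\rho\,d\tau$ turns orbits of $J$ into solutions of (4).

1) Let $N$ be the set of points of $\mathcal B_2$ whose forward orbits stay at distance at least $\varepsilon$ from every $b_k$. This set is compact, and $\Psi_\tau(N)\subseteq N$ for $\tau\ge0$. By Liouville's formula,
$$\int_N\operatorname{div}J=\frac{d}{d\tau}\Big|_{\tau=0}\operatorname{vol}\Psi_\tau(N)\le0 .$$
Since $s^-=0$ on $N$, (5) gives $\int_Ns^+\le\theta$. The initial point has density $s^+/(m\alpha)$, so it lies in $N$ with probability at most $\theta/(m\alpha)\le5/16$. Every other initial point gives an escaping trace.

2) Now $\int s^+\le4\theta$. Since $\int\operatorname{div}J=0$, (5) gives $\int s^-\le5\theta$. Therefore
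$$\|\operatorname{div}J\|_1\le10\theta,\qquad\int\rho\ge m-9\theta\ge\tfrac12. \tag{6}$$

Put $W_R(y)=\int_0^R\rho(\Psi_\tau y)\,d\tau$. The solution of (4) from $y$ exists on $[0,W_\infty(y))$. For finite $R$, the function $W_R$ is smooth, vanishes outside $\mathcal B_2$, and satisfies
$$\rho=\partial_RW_R-J\cdot\nabla W_R .$$
Fix $H'>H$ and a smooth nondecreasing $\xi:[0,\infty)\to[0,H']$ with $\xi(t)=t$ on $[0,H]$. Multiply the identity by $\xi'(W_R)$ and integrate by parts. Since $W_R\le W_\infty$,
$$\int_{\{W_\infty\le H\}}\rho\ \le\int\xi'(W_R)\rho=\frac d{dR}\int\xi(W_R)+\int\xi(W_R)\operatorname{div}J .$$
The function $R\mapsto\int\xi(W_R)$ is bounded, so the lower limit of its derivative is at most zero. The last term is at most $10\theta H'$ by (6). Letting $H'\downarrow H$ and dividing by $\int\rho$ proves the claim. ∎

### 4.3 Learning or Falsifying

For $0<\varepsilon\le1$ and $H\ge1$, consider the condition
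$$D\ge\frac{600}{\varepsilon}\max\Big\{n,\ \log\frac{4000H}{\varepsilon}\Big\}. \tag{7}$$

**Corollary 1.** *If (7) holds and $\zeta\le1/(160H)$, then with probability at least $1/2$ the falsifier produces an $(\varepsilon,0)$-trace that escapes or has duration greater than $H$.*

*Proof.* The assumptions give $\theta\le1/(40H)$, so Theorem 1 applies. ∎

**Theorem 2.** *Assume (7), an exact verifier, and $\Delta/\delta=320\Gamma H$. Within $O(r\log(2\Gamma H))$ iterations, the loop returns either a certificate or a refutation to which Corollary 1 applies.*

*If $F$ is $(\varepsilon,0)$-robust with horizon $H$, the loop returns a certificate. In that case $\mathcal P_D$ also contains a certificate compatible with the demonstrator.*

*Proof.* The first claim follows from Section 2.1 and Lemma 1. For a robust $F$, Corollary 1 rules out every refutation of residual at most $1/(160H)$, so the loop cannot fail.

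For the same reason, the origin is not in the closed convex hull of the vectors $\mathbf m$ of all possible constraints (2). A separating hyperplane gives a vector $\mathbf c$ with $\mathbf m\cdot\mathbf c<0$ for all of them. ∎

A small additive disturbance makes the long trace permanent.

**Corollary 2.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/2$, a refutation of degree at least $Cn\log(1/\varepsilon)/\varepsilon$ and residual at most $\varepsilon^{Cn}$ implies that some $(\varepsilon,\varepsilon)$-trace escapes, or is closed and has positive duration.*

*Proof.* Apply Corollary 1 with $\varepsilon'=\varepsilon/2$ and $H=(5/\varepsilon'^2)^n\le\varepsilon^{-7n}$. Suppose the resulting trace $y$ has duration greater than $H$, and sample it at multiples of $\varepsilon'$. The ball $\mathcal B_2$ contains at most $H$ points at mutual distances greater than $\varepsilon'^2$. So two sample times $t_1<t_2$ satisfy $|y(t_2)-y(t_1)|\le\varepsilon'^2$.

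On $[t_1,t_2]$, subtract $\frac{t-t_1}{t_2-t_1}(y(t_2)-y(t_1))$ from $y(t)$. This closes the curve. It changes positions by at most $\varepsilon'^2$ and velocities by at most $\varepsilon'$. ∎

## 5 Optimality

We now construct robust closed loops that nevertheless have refutations of high degree. Their trajectories force any decreasing function to be almost flat on about $1/\varepsilon$ short intervals of one line, and much steeper next to them. Each such interval costs a polynomial a number of degrees proportional to the logarithm of the ratio of the two slopes.

### 5.1 Flat Intervals of a Polynomial

**Lemma 3.** *Let $q\ne0$ be a real univariate polynomial of degree $d$, and let $h>0$ and $M>1$. Suppose the points $t_1,\dots,t_N$ are at mutual distances at least $h$, and each satisfies*
$$\max_{|t-t_p|\le2h}|q(t)|\ \ge\ M\cdot\frac2h\int_{|t-t_p|\le h/4}|q(t)|\,dt .$$
*Then $N\log M\le2100\,d$.*

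*Proof.* We may assume $d\ge1$. Let $E_p=[t_p-h/4,t_p+h/4]$. Reflect the zeros of $q$ in the upper half-plane into the lower one, obtaining $\tilde q$ with $|\tilde q|=|q|$ on $\mathbb R$. Put
$$u(t)=\log|\tilde q(t+ih)|,\qquad\omega=u-\log|q| .$$
A zero $a-ib$, with $b\ge0$, contributes $\frac12\log\frac{(t-a)^2+(b+h)^2}{(t-a)^2+b^2}$ to $\omega$. This function is nonnegative and has integral $\pi h$. Hence $\omega\ge0$ and $\int\omega=\pi hd$. By Jensen's inequality,
$$\log M\le\operatorname*{osc}_{|t-t_p|\le2h}u+\frac2h\int_{E_p}\omega .$$
The last term is at least $\frac12\log M$ for at most $4\pi d/\log M$ indices. For every other index, $|u'|\ge\log M/(8h)$ somewhere within $2h$ of $t_p$.

Let $\Phi=-\tilde q'/\tilde q$. Summing over the zeros shows that $\operatorname{Im}\Phi>0$ in the upper half-plane, and that $|\Phi'|\le\operatorname{Im}\Phi/h$ on the line $\operatorname{Im}z=h$. Thus $\log|\Phi(t+ih)|$ is $(1/h)$-Lipschitz in $t$. Since $|u'(t)|\le|\Phi(t+ih)|$, each remaining index satisfies
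$$|\Phi(t+ih)|\ge\tau:=\frac{\log M}{8e^3h}\qquad\text{for all }t\in E_p .$$

The rational function $\Xi=\Phi/(\Phi+i\tau)$ has no poles in $\operatorname{Im}z\ge h$, and equals $id/(\tau z)+O(|z|^{-2})$ at infinity. Integration over a large half-disc gives $\int\operatorname{Re}\Xi(t+ih)\,dt=\pi d/\tau$. Moreover,
$$\operatorname{Re}\Xi=\frac{|\Phi|^2+\tau\operatorname{Im}\Phi}{|\Phi|^2+2\tau\operatorname{Im}\Phi+\tau^2}$$
is nonnegative, and is at least $1/2$ where $|\Phi|\ge\tau$. So the remaining intervals $E_p$ have total length at most $2\pi d/\tau$, and there are at most $32\pi e^3d/\log M$ of them. Finally, $4\pi+32\pi e^3<2100$. ∎

### 5.2 A Family of Robust Fields

Let $n\ge2$, let $\varepsilon$ be below a small absolute constant, and put $h=100\varepsilon$. In the rest of this section, $x_1,x_2$ denote coordinates, and we write $x=(x_1,z)$ with $z\in\mathbb R^{n-1}$. The specification is fixed:
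$$S=\mathcal B_1,\qquad I=\mathcal B_{1/8},\qquad T=S\cap\{x_1+x_2\ge\tfrac14\}. \tag{8}$$

Choose a continuous $10h$-periodic function $\mu:\mathbb R\to[0,1]$ that is $0$ on $[0,7h]$ and $1$ on $[8h,9h]$. The *background field* is
$$B(x)=(1-\mu(x_1))e_1+\mu(x_1)e_2 .$$
There are $k=\lfloor1/(160h)\rfloor$ *slabs*, given by $x_1\in10ph+[h,6h]$ for $0\le p<k$. On them $B=e_1$.

A *patch* is a compact set $Z\subset I$ inside a slab, together with a unit vector $w\ne-e_1$. Its *speed* is $\kappa=|e_1+w|/2$. A *layout* is a finite family of patches, numbered within each slab so that
$$\operatorname{dist}(Z_j+\mathbb R_{\ge0}e_1,\ Z_i)\ge h/3\qquad\text{whenever }i<j. \tag{9}$$
A field $G$ on $X$ *conforms* to the layout if $G(x)\in\operatorname{conv}\{e_1,w_j\}$ within distance $\varepsilon$ of each $Z_j$, and $G=B$ elsewhere. A curve *visits* a patch when it is within $2\varepsilon$ of it.

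**Lemma 4.** *Let $G$ conform to a layout, and let $\eta\le\min\{2\varepsilon,\min_j\kappa_j/2\}$. No $(\varepsilon,\eta)$-trace of $G$ escapes. Each such trace visits patches of at most one slab, in nondecreasing order, and has duration at most*
$$6+\sum_{j\text{ visited}}\Big(\frac{2(\operatorname{diam}Z_j+4\varepsilon)}{\kappa_j}+6h\Big).$$

*Proof.* Call a time interval *free* if its interior contains no visit. On a free interval, $\dot y\in\operatorname{conv}\{e_1,e_2\}+\mathcal B_{2\varepsilon}$. Hence $y_1+y_2$ grows at rate at least $1-3\varepsilon$. The trace stays in $\mathcal B_{1+\varepsilon}$, so the interval lasts at most $3$. The disturbance accumulated on it is at most $6\varepsilon$, and $y_1$ never drops by more than that.

Where $y_1\in[8h+\varepsilon,9h-\varepsilon]$ modulo $10h$, we have $|\dot y_1|\le2\varepsilon$. Such a strip cannot be crossed in time $3$. Therefore a free interval from a visit to $Z_j$ to a visit to $Z_i$ joins patches of the same slab, and $y$ stays within $8\varepsilon$ of that slab.

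On such an interval $\dot y\in e_1+\mathcal B_\eta$. It lasts at most $6h$, and $\operatorname{dist}(Z_j+\mathbb R_{\ge0}e_1,Z_i)\le10\varepsilon<h/3$. By (9), $i\ge j$. Distinct patches are separated, so a trace changes patch only finitely often. This proves the claim about order.

Between the first and last visits to $Z_j$, we thus have $\dot y\in\operatorname{conv}\{e_1,w_j\}+\mathcal B_\eta$. The component of $\dot y$ in the direction of $e_1+w_j$ is at least $\kappa_j-\eta\ge\kappa_j/2$. This period lasts at most $2(\operatorname{diam}Z_j+4\varepsilon)/\kappa_j$. Adding the connecting, initial and final free intervals gives the duration bound.

Finally, suppose the trace starts within $\varepsilon$ of $I$. Each of its points lies in $\mathcal B_{1/8+2\varepsilon}$, or on a free interval that starts there. The displacement on that interval is within $6\varepsilon$ of a nonnegative combination of $e_1$ and $e_2$. While $|y|\le0.9$, proximity to $K$ forces $y_1+y_2\le\frac14+2\varepsilon$. Hence
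$$|y|\le\tfrac18+\tfrac14+\tfrac{\sqrt2}8+O(\varepsilon)<0.6 .$$
The trace therefore never reaches radius $0.9$, and does not escape. ∎

Call a pair $(x,v)$ with $x\in I$ *admissible* if $v=B(x)$, or if $\operatorname{dist}(x,Z_j)<\varepsilon$ and $v\in\operatorname{conv}\{e_1,w_j\}$ for some $j$.

**Lemma 5.** *Take finitely many admissible pairs $(x,v)$ with distinct states. Suppose a convex combination of the functionals $V\mapsto\nabla V(x)\cdot v$ vanishes on $\mathcal P_D$. Then, for every $\eta'>0$, there is a polynomial field $F$ with $|F|\le1$ on $X$ that is within $\eta'$ of a conforming field and has a refutation of degree $D$ and residual zero.*

*Proof.* Modify $B$ by convex interpolation in small disjoint balls about the states where $v\ne B(x)$. This gives a continuous conforming field $G$ with $G(x)=v$ for each pair, and $|G|\le1$.

Approximate $G$ uniformly by a polynomial field. Correct the errors at the finitely many states with fixed interpolation polynomials. Then multiply by a constant slightly below one to ensure $|F|\le1$. The total error can be made smaller than $\eta'$, and the given convex combination is the refutation. ∎

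Every $(\varepsilon,\eta)$-trace of this $F$ is an $(\varepsilon,\eta+\eta')$-trace of $G$, so Lemma 4 controls it.

### 5.3 Zigzags

Let $z_1,\dots,z_s$ be the vertices of a simple polygonal arc in the ball of radius $1/16$ in $\mathbb R^{n-1}$. In the first slab, form a path in three columns:
$$\begin{aligned}
&(h,z_1)\to(2h,z_1)\to(h,z_2)\to(2h,z_2)\to\cdots\to(2h,z_s)\\
&\quad\to(4h,z_s)\to(3h,z_{s-1})\to(4h,z_{s-1})\to\cdots\to(4h,z_1)\\
&\quad\to(6h,z_1)\to(5h,z_2)\to(6h,z_2)\to\cdots\to(6h,z_s).
\end{aligned}$$
Translate it to the other slabs. Each path is simple and lies in $I$. Its *forward* edges have direction $e_1$, and we call the others *return* edges.

Round the corners by convolving the unit-speed parametrization with a very narrow even bump. The two directions at a corner are not opposite, so the rounded curve is smooth and simple. It agrees with the path away from the corners. Near a corner, its velocity is a convex combination of the two directions.

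**Lemma 6.** *Suppose each return edge lies in a patch whose vector $w$ is the direction of that edge. If $D<\frac k{4200}\log(s/16)$, then the hypothesis of Lemma 5 holds.*

*Proof.* All position–velocity pairs of the rounded curves are admissible. Suppose some $V\in\mathcal P_D$ satisfies $\nabla V(x)\cdot v<0$ at all of them.

Fix a slab, and use the coordinates of the first one. Let $d_j>0$ be the drop of $V$ along $[3.25h,3.75h]\times\{z_j\}$, and put $\Sigma=\sum_jd_j$. For each $j$, the curve passes through $(1.5h,z_j)$, then through all $s$ of these segments, and then through $(5.5h,z_j)$. Hence
$$V(1.5h,z_j)-V(5.5h,z_j)\ge\Sigma .$$

Put $q_j(t)=\partial_1V(t,z_j)$. The maximum of $|q_j|$ on $[1.5h,5.5h]$ is at least $\Sigma/(4h)$. Its average on $[3.25h,3.75h]$ is $2d_j/h$. At least half of the indices have $d_j\le2\Sigma/s$, and for them the ratio of the maximum to the average is at least $s/16$.

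Some index $j$ has this property in at least $k/2$ slabs. Lemma 3, applied to $q_j$, gives $\frac k2\log(s/16)\le2100D$, a contradiction.

No such $V$ exists. The functionals form a compact set, so by separation their convex hull contains zero. Carathéodory's theorem selects finitely many of them. Their states are distinct because the curves are simple and disjoint. ∎

### 5.4 Lower Bounds

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $n\ge2$, $0<\varepsilon\le\varepsilon_0$ and the specification (8). In each part, $F$ is a polynomial field with $|F|\le1$ on $X$.*

1. *For every $H\ge20$, some $F$ is $(\varepsilon,0)$-robust with horizon $H$, yet has a refutation of residual zero at every degree $D\le c(n+\log(H/\varepsilon))/\varepsilon$.*
2. *Some $F$ is $(\varepsilon,\varepsilon)$-robust with a finite horizon, yet has a refutation of residual zero at every degree $D\le cn\log(1/\varepsilon)/\varepsilon$.*

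*Proof.* A refutation of one degree is also a refutation of every lower degree. We give three layouts. In each, we apply Lemma 5 with $\eta'=\min\{\varepsilon,\min_j\kappa_j/2\}$.

*Isolated points.* Choose at least $(16h)^{-(n-1)}$ points $z$, at mutual distances at least $h$, in the ball of radius $1/16$. Use the singletons $\{(10ph+3h,z)\}$ as patches. There are at least $(c/\varepsilon)^n$ of them. Since $r\le(e(1+D/n))^n$, their number exceeds $r$ when $D\le cn/\varepsilon$, with a smaller $c$.

The functionals $V\mapsto\partial_2V(x)$ at these points are then linearly dependent on $\mathcal P_D$. Give each patch the vector $\pm e_2$ according to the sign of its coefficient in a dependence. The hypothesis of Lemma 5 holds. Condition (9) holds for every numbering, so a trace visits at most one patch. Its duration is at most $7$.

*A fine planar zigzag.* Let $s=\lfloor H/(200h)\rfloor$ and $\ell=1/(16s)\le h$. Place $z_j$ at position $j\ell$ on the $e_2$-axis. Use one patch per column, namely the rectangle of width $h$ and height $1/16$ that contains it. The return edges of a column all have the direction of $-he_1+\ell e_2$, or all that of $-he_1-\ell e_2$.

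The gaps between columns give (9). Each patch has $\operatorname{diam}Z+4\varepsilon\le1/8$ and
$$\kappa=\sin\big(\tfrac12\arctan(\ell/h)\big)\ge\frac{\ell}{3h}=\frac1{48hs}.$$
By Lemma 4, traces last at most $7+36hs\le H$. Lemma 6 applies for $D\le c\log(H/\varepsilon)/\varepsilon$. The better of these first two layouts proves part 1.

When $H=20$, the planar layout has $\kappa\ge1/5$. Lemma 4 then allows the disturbance $\varepsilon+\eta'=2\varepsilon$. This proves part 2 for $n<8$.

*A long zigzag in high dimension.* Let $n\ge8$ and $d=\lfloor(n-1)/2\rfloor$. On the sphere of radius $1/32$ in $\mathbb R^d$, choose points $o_1,\dots,o_m$ at mutual distances at least $\sqrt h$. Lifting a maximal separated subset of a $(d-1)$-dimensional ball gives
$$m\ge(32\sqrt h)^{-(d-1)}\ge\varepsilon^{-n/16}.$$
For $i\ne j$ we have $o_i\cdot(o_i-o_j)=|o_i-o_j|^2/2\ge h/2$. So $o_i$ is at distance at least $16h$ from every chord joining two other chosen points.

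In $\mathbb R^d\times\mathbb R^d\subseteq\mathbb R^{n-1}$, take the arc with vertices
$$(o_1,o_1),\ (o_2,o_1),\ (o_2,o_2),\ (o_3,o_2),\ \dots,\ (o_m,o_m).$$
Its edges are $[o_j,o_{j+1}]\times\{o_j\}$ and $\{o_{i+1}\}\times[o_i,o_{i+1}]$. They have length at least $h$, and consecutive edges are orthogonal. Two edges of the same type are at distance at least $h$. Edges of different types are that far apart unless $i+1\in\{j,j+1\}$ and $j\in\{i,i+1\}$, in which case they are consecutive.

Make each return edge a patch, numbered along the path. Its speed is at least $\sin(\pi/8)$. Condition (9) is immediate, except for consecutive return edges in one column. There, the earlier edge ends at some $(a,z)$ and the later one starts at $(a+h,z)$.

Take a point on the earlier edge, and a point on the later edge translated forward along $e_1$. Let their $z$-components be at distances $t$ and $t'$ from $z$. By orthogonality, the points are at least $\max\{t,t'\}$ apart. Their first coordinates are at most $a+t$ and at least $a+h-t'$, respectively. So their distance is at least $\max\{t,t',h-t-t'\}\ge h/3$, which proves (9).

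Lemma 4 applies with disturbance $2\varepsilon$, and Lemma 6 applies with $s=2m-1$. This proves part 2. ∎

**Remark 2.** In these examples no polynomial of the stated degree is compatible with the demonstrator. Failure can also be made unavoidable. Take the plant $\dot x=F(x)+f_1(x)u$ and the demonstrator $\mathcal D=0$, where the polynomial field $f_1$ vanishes at the states of the refutation. Then $\mathcal P_D$ contains no certificate at all, and every run fails.

**Remark 3.** Let $n\ge2$, $\varepsilon\le\varepsilon_0$ and $D\ge C(n+\log(1/\varepsilon))/\varepsilon$. By Corollary 1, a refutation of residual zero yields an escaping $(\varepsilon,0)$-trace or one of duration $e^{c\varepsilon D}$. Theorem 3 with $H=e^{C\varepsilon D}$ shows that no method can guarantee more than $e^{C\varepsilon D}$, even with full knowledge of $F$.

## 6 Other Specifications

Sections 3 and 4 use only that $K$, $I$ and $Y$ are subsets of the unit ball. They therefore cover two further specifications of [1].

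**Barrier Certificates:** The relaxed barrier conditions of [1, Sect. 6.2] are (1) with $T=I$.

**Control Funnels:** For the finite-time problem of [1, Sect. 6.4], add the clock to the state and rescale into the unit ball of $\mathbb R^{n+1}$. The set $Y$ now includes the states that miss the target at the final time. The clock advances at a constant rate $\nu\in(0,1]$, so no $(\varepsilon,0)$-trace lasts longer than $4/\nu$. Corollary 1 with $H=4/\nu$ leaves only the escaping alternative. At that degree and residual, a failure to learn a funnel yields a trace that starts within $\varepsilon$ of the initial set and comes within $\varepsilon$ of violating the specification. Here the clock reading is perturbed as well.

## 7 Related Work

**Converse Theorems:** Clarke, Ledyaev and Stern [5] and Ledyaev and Sontag [6] connect smooth Lyapunov functions with robustness to state perturbations. Ratschan [8] proves converse theorems for robust safety, and Meng et al. [7] for robust reach-avoid-stay properties. These results are qualitative. They do not say what can be inferred from the infeasibility of one finite degree on finitely many samples.

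**Degree Bounds:** Peet [2] shows that sufficiently smooth, exponentially stable systems have polynomial Lyapunov functions on bounded regions. Peet and Papachristodoulou [3] bound the degree for polynomial fields through Picard iteration. Their bound is exponential in the number of Picard steps, which grows with the settling time. They certify stability at an equilibrium, which we do not, so the two results are not directly comparable.

Zhao, Zhao and Gan [4] obtain degree lower bounds from reachability relations that force many zeros along a test curve. Our lower bound also restricts the certificate to a curve. It compares magnitudes instead of signs, and this produces the factor $\log(H/\varepsilon)$. Lemma 3 is in the spirit of the growth estimates of Donnelly and Fefferman [15]. Its last step is the classical weak-type estimate associated with Boole, Kolmogorov and Loomis [14].

**Duality and Occupation Measures:** The duality between certificates and solutions of Liouville's equation is well established [9, 10]. In particular, Prajna and Rantzer [9] use densities to prove that a trajectory connects two sets. Schlosser, Tacchi and Lazarev [11] give convergence rates for the optimal values of moment hierarchies. Tobasco, Goluskin and Doering [17] use nearly optimal auxiliary functions to localize extremal trajectories. Theorem 1 starts from a finitely supported dual solution of finite degree, and bounds the lifetime of an explicit trajectory.

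Two of its ingredients are borrowed. Smoothing a density and a flux and then taking their quotient is the standard regularization in the superposition principle [12, Ch. 8]. Convolving with the square of a band-limited function and then taking a Taylor polynomial is the Fourier mollification of Diakonikolas, Kane and Nelson [13].

## 8 Discussion and Future Work

**Size of the Degree:** Our constants are not optimized, and we report no experiments. The guarantees do not reach the quadratic candidates used in the case studies of [1]. Theorem 3 shows that a worst-case guarantee for small $\varepsilon$ requires a large degree. Equation (4) can still be simulated at any degree, and its solutions are always valid traces.

**Reachability of the Trap:** The long trace in Theorem 1 need not start near $I$. This reflects condition (1), which demands decrease on all of $K$.

**Relaxed Verifiers:** The semidefinite verifier of [1] returns moment matrices, and the demonstrator is queried at their first moments. Such constraints are not of the form (2), and our results do not cover them.

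**Stability at an Equilibrium:** An obstruction to asymptotic stability may lie arbitrarily close to the equilibrium. Treating it would require perturbations that shrink with the state.

## 9 Conclusion

For reach-while-stay properties with polynomial candidates and an exact verifier, a failed run of sufficient degree and precision is evidence against the demonstrator. Its dual multipliers define a perturbed closed loop that, up to distance $\varepsilon$, violates safety or avoids the target for a time exponential in $\varepsilon D$. For $n\ge2$ and small $\varepsilon$, this exponent and the required degree are optimal in the worst case, up to absolute constants.
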